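# Speeding Up Chain-of-Thought under a KL Budget: An Effective-Dimension Law for Markov Reasoners

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Wu, Lee and Suzuki model chain-of-thought (CoT) as a Markov chain of dense clusters joined by rare edges, and show that reinforcing those edges shortens reasoning. We ask what fine-tuning can achieve for an *arbitrary* finite irreducible base chain. The tuned model must be memoryless, is not told its target, and may diverge from the base model by $\kappa\le1$ nats per step. The answer is governed by an effective dimension $d_\kappa$, which can be far smaller than the number of states. We prove that a single tuned model completes every round trip between two states in $O(d_\kappa(L+\kappa^{-1}\log(e/p)))$ expected steps, whenever the base model completes it within $L$ steps with probability $p$. No clusters, separation of timescales or reversibility are assumed. Iterated reinforcement learning (RL) with an intrinsic reward and exact updates attains this bound in expectation over a random checkpoint. The number of rounds is polynomial in the number of states, $1/\kappa$, and the log-probability of the rarest step. For *every* reversible base chain with $d_\kappa\ge32$, the resulting competitive ratio $O(d_\kappa)$ is optimal up to a factor $O(\log d_\kappa)$. For general chains on $n$ states, the best achievable hitting time is NP-hard to approximate within $n^{1-\delta}$.

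## 1 Introduction

RL can greatly improve the reasoning of a language model while keeping it close to the pretrained model. Kim et al. (2025) explain this through metastability. Their base model is a Markov chain with $K$ rapidly mixing clusters of size about $M$, linked by a few edges of probability about $\varepsilon$. A search routine finds these edges and RL boosts them. The time to reach an answer falls from $\widetilde\Theta(KM/\varepsilon)$ to $\widetilde\Theta(KM^2)$.

In that model the hard steps are built in: there are two timescales, and the edges between clusters are sparse and equally rare. A general reasoner has no such partition. Its difficulty may come from nested bottlenecks, from many small biases, or from slow diffusion. Kim et al. name iterative fine-tuning and scaling laws as open directions. We study the question behind both:

> *Given any base model and a budget of $\kappa$ nats per step, how fast can one fine-tuned model solve all tasks?*

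Two quantities enter the answer.

- *Difficulty of the task.* A solver that knows its target and has unlimited memory pays $\Delta_\kappa(u,v)/\kappa$ to go from $u$ to $v$ and back, counting both length and divergence. This cost depends only logarithmically on the base model's success probability.
- *Effective dimension of the model.* The number $d_\kappa$ measures how many essentially different situations the base model has at timescale $1/\kappa$. It is at most the number of states $n$. In the model of Kim et al. it is $O(K)$ once $\kappa\le 1/(M\log M)$.

We show that giving up both the target and all memory costs a factor $O(d_\kappa)$. For reversible models this is the true price, instance by instance, up to a logarithm.

### 1.1 Our Contributions

Throughout, the base model is a finite irreducible Markov chain and $0<\kappa\le1$.

- In Section 2, we define $\Delta_\kappa$ and $d_\kappa$, and relate $d_\kappa$ to slow eigenvalues, coverage and clusters.
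- In Section 3, we prove that one policy within the budget has all commute times $O(d_\kappa(1+\Delta_\kappa)/\kappa)$. We also give a label-free RL procedure with exact updates whose random checkpoint satisfies this bound in expectation. It identifies hard steps by the commute time between their endpoints.
- In Section 4, we prove that for every reversible base model with $d_\kappa\ge32$, no policy within the budget replaces $d_\kappa$ by less than $d_\kappa/(192\log d_\kappa)$.
- In Section 5, we show that concave count-based objectives can lose a factor $\Omega(n^2)$ when $d_\kappa=O(1)$. We also show that optimal fine-tuning of nonreversible models is NP-hard to approximate within $n^{1-\delta}$.

Appendix A discusses related work. Appendices B–E contain the proofs. We have not optimized constants.

## 2 Markov Reasoners and Effective Dimension

### 2.1 Base Model and Fine-Tuning

The base model is an irreducible kernel $P$ on a set $S$ of $n\ge2$ states. It has stationary law $\pi$, edge set $E=\operatorname{supp}P$, and smallest positive entry $p_{\min}$. States are assertions and edges are valid reasoning steps.

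A **policy** is an irreducible kernel $Q$ supported in $E$. It sees neither the target nor the history. A **flow** is a probability measure $f$ on $E$ with equal marginals, which we denote by $f(x)$. The flow of $Q$ is $f_Q(x,y)=\pi_Q(x)Q(x,y)$, where $\pi_Q$ is stationary for $Q$. The **KL rate** is the convex function

$$I(f)=\sum_{(x,y)\in E} f(x,y)\log\frac{f(x,y)}{f(x)P(x,y)},\qquad I(Q)=I(f_Q).$$

Let $\tau_B$ and $\tau_B^+$ be the first times $t\ge0$ and $t\ge1$ at which the chain is in $B$. The hitting and commute times of $Q$ are

$$H_Q(u,v)=\mathbb E^Q_u\tau_v,\qquad C_Q(u,v)=H_Q(u,v)+H_Q(v,u).$$

A bound on $C_Q$ for all pairs bounds the expected CoT length under every task distribution.

### 2.2 Task Difficulty

Fix the budget $\kappa\in(0,1]$ and put

$$\gamma=e^{-\kappa},\qquad G=(\mathrm{Id}-\gamma P)^{-1},\qquad g_x=G(x,x),\qquad Z(x,y)=\mathbb E_x^P\gamma^{\tau_y}=\frac{G(x,y)}{g_y}.$$

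Thus $Z(x,y)$ is the probability that a base rollout from $x$, of geometric length about $1/\kappa$, visits $y$. The **difficulty** of a pair $u\ne v$ is

$$\Delta_\kappa(u,v)=-\log\big(Z(u,v)Z(v,u)\big).$$

A *round trip* is a path $\omega$ from $u$, stopped on its first return to $u$ after visiting $v$. Write $|\omega|$ for its length and $P(\omega)$ for its probability.

**Proposition 2.1 (informed benchmark).** *Let $u\neq v$.*

1. *$\Delta_\kappa(u,v)/\kappa$ is the minimum of $\mathbb E_\mu|\omega|+\kappa^{-1}\mathrm{KL}(\mu\|P)$ over all laws $\mu$ on round trips.*
2. *If $P$ completes the round trip within $L$ steps with probability $p$, then $\Delta_\kappa(u,v)\le\kappa L+\log(1/p)$.*
3. *Every policy with $I(Q)\le\kappa$ has $C_Q(u,v)\ge\Delta_\kappa(u,v)/(2\kappa)$.*

The law $\mu$ may depend on the task and need not be Markov. We compare a policy with this benchmark, plus the length of one rollout, through its **competitive ratio**

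$$\mathrm{CR}_\kappa(Q)=\max_{u\ne v}\frac{\kappa\, C_Q(u,v)}{1+\Delta_\kappa(u,v)}.$$

### 2.3 Effective Dimension

**Definition 2.2.** Let $\operatorname{spr}$ denote spectral radius. The *effective dimension* of $P$ at budget $\kappa$ is

$$d_\kappa=\max_{W}\frac{\operatorname{tr}(GW)}{\operatorname{spr}(GW)},$$

where $W$ ranges over nonzero, nonnegative diagonal matrices.

Equivalently, $1/d_\kappa=\min_\nu\operatorname{spr}(Z\operatorname{diag}\nu)$ over probability vectors $\nu$. If $Z$ consisted of $K$ diagonal blocks of ones, this would give $d_\kappa=K$.

**Proposition 2.3.** *Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $P$.*

1. *(Slow modes.) $\sum_i\frac{1-\gamma}{1-\gamma\lambda_i}\le d_\kappa\le n$.*
2. *(Coverage.) $d_\kappa\le\max_x 1/\mathbb E^P_\pi\gamma^{\tau_x}$.*
3. *(Clusters.) Suppose $S$ is partitioned into sets of stationary mass at least $\alpha$. Suppose also that the chain observed only on any one of these sets has hitting times at most $\theta$. Then $d_\kappa\le(1+\kappa\theta)/\alpha$.*

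By part 2, $d_\kappa$ is at most the expected number of stationary rollouts needed to see the least covered state.

## 3 RL Speeds Up Every Base Model

**Theorem 3.1 (effective-dimension law).** *For every finite irreducible $P$ and every $\kappa\in(0,1]$, there is a policy $Q$ with $I(Q)\le\kappa$ such that, for all $u\ne v$,*

$$C_Q(u,v)\le 20800\,\frac{d_\kappa}{\kappa}\big(1+\Delta_\kappa(u,v)\big).$$

The number of states does not appear. By Proposition 2.1, a round trip of base probability $p$ within $L$ steps takes $O(d_\kappa(L+\kappa^{-1}\log(e/p)))$ expected steps after fine-tuning. The policy is a fixed point of the following procedure.

### 3.1 Rewarding Hard Steps

Fix a timescale $T\ge 8d_\kappa/\kappa$. Call a step $(x,y)$ **hard** for $Q$ if $C_Q(x,y)>16T$, and give it the score

$$a_Q(x,y)=\min\Big\{\big(C_Q(x,y)/T-16\big)_+,\ a_{\max}\Big\},\qquad a_{\max}=56000\,n^3\log(e/p_{\min}).$$

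An improbable step whose endpoints are well connected by other routes scores zero.

Given a process reward $r:E\to[0,\infty)$, the RL step solves the concave problem

$$\Psi(r)=\max_{f\text{ flow}}\Big\{\langle f,r\rangle-I(f)-\sum_xU_x(f(x))-\frac\kappa{16}\|f\|_2^2\Big\},\qquad U_x(z)=\int_z^\infty\log_+\frac{g_x}{Tt}\,dt. \tag{1}$$

The term $U_x$ gives an entropy bonus to state $x$ only while its frequency is below $g_x/T$. The quadratic term stabilizes the update. The unique maximizer is the flow of a policy, which we denote by $Q[r]$ (Appendix D).

> **Algorithm 1: Iterated fine-tuning on hard steps**
>
> 1. Set $c=1/2560$, $R=\lceil(na_{\max}/\kappa)^2\rceil$, $\eta=1/R$ and $r_0=0$.
> 2. For $t=0,\dots,R-1$:
>    - (RL) set $Q_t=Q[r_t]$;
>    - (reward update) set $r_{t+1}=(1-\eta)r_t+\eta c\,a_{Q_t}$.
> 3. Return a uniformly random checkpoint among those with $I(Q_t)\le\kappa$ and $\max_{u,v}C_{Q_t}(u,v)\le a_{\max}T$.

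The algorithm uses no tasks, verifier or cluster labels. We analyze it at the population level, with (1) and the commute times evaluated exactly.

**Theorem 3.2 (guarantee for iterated RL).** *Let $P$ be finite and irreducible, $\kappa\in(0,1]$ and $T\ge8d_\kappa/\kappa$. At least a quarter of the checkpoints pass the test in step 3. The output $Q$ has $I(Q)\le\kappa$, and for every $u\ne v$,*

$$\mathbb E\,C_Q(u,v)\le 28000\,T\big(1+\Delta_\kappa(u,v)\big).$$

Both theorems rest on two estimates that hold without reversibility.

- *Hard steps are few.* The sum $\sum f_Q(x,y)C_Q(x,y)$ over all edges can be of order $n$. Over hard edges it is controlled by how often $Q$ departs from a tilted copy of the base model (Lemma C.3). This is why $d_\kappa$ replaces $n$.
- *Easy steps cannot hide a long commute.* The base model is exponentially unlikely to complete a round trip between far-apart states using only easy steps (Lemma C.4). So it is enough to reward the hard ones.

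### 3.2 Clustered Models

**Corollary 3.3.** *Suppose $S$ is partitioned into $K$ clusters of at most $M$ states, where $M\geq2$. Assume:*

- *each cluster has stationary mass $\Omega(1/K)$;*
- *the chain observed on each cluster has hitting times $O(M\log M)$;*
- *any $x,y$ in one cluster satisfy $P^t(x,y)\ge M^{-O(1)}$ for some $t=O(\log M)$;*
- *edges between clusters have probability at least $\varepsilon$.*

*Let $\ell(u,v)$ be the least number of such edges on a round trip. Then the policy of Theorem 3.1 satisfies*

$$C_Q(u,v)=O\Big(\Big(\frac K\kappa+KM\log M\Big)\big(1+\ell(u,v)\big)\log\frac M\varepsilon\Big).$$

These properties hold in the model of Kim et al. At $\kappa=1/M$ the bound is $\widetilde O(KM(1+\ell))$. At their smaller KL rate, about $M^{-2}$, it exceeds their bound by a factor $1+\ell$, up to logarithms. Their analysis uses a uniform-escape assumption that we do not impose.

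## 4 Effective Dimension Is Necessary

The next bound holds for each reversible base model, not only for a worst-case family. The policy itself need not be reversible.

**Theorem 4.1 (instance-wise lower bound).** *Let $P$ be reversible with $d_\kappa\ge32$. Every policy with $I(Q)\le\kappa$ has $\mathrm{CR}_\kappa(Q)\ge d_\kappa/(192\log d_\kappa)$. Hence*

$$\frac{d_\kappa}{192\log d_\kappa}\ \le\ \inf_{I(Q)\le\kappa}\mathrm{CR}_\kappa(Q)\ \le\ 20800\,d_\kappa .$$

**Remark 4.2.** The logarithm cannot be removed. For the uniform kernel with $\kappa n$ large, Proposition 2.3 gives $d_\kappa=\Theta(\kappa n)$. Also $C_P=2n$ and $\Delta_\kappa\ge2\log(\kappa n)$, so $P$ itself has ratio $O(d_\kappa/\log d_\kappa)$.

Nor can reversibility be dropped. A deterministic cycle has $d_\kappa\ge(1-\gamma)n$ and ratio at most $1$.

## 5 Limits of Other Fine-Tuning Methods

### 5.1 Counts Do Not Identify Hard Steps

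A *count-based objective* has the form

$$\sum_{e\in E}\phi\big(f(e),P(e)\big)+\sum_x\psi\big(f(x)\big)-\beta I(f).$$

Here $\beta>0$, the functions $\psi$ and $\phi(\cdot,p)$ are concave, and either $\psi$ or every $\phi(\cdot,p)$ is strictly concave. Examples are entropy and log-barrier bonuses on states or transitions.

**Proposition 5.1.** *Let $n\ge8$ be a multiple of $4$ and let $\kappa\le1/n$. There is an $n$-state base model with $d_\kappa=O(1)$ on which every policy that maximizes a count-based objective and satisfies $I(Q)\le\kappa$ has $\mathrm{CR}_\kappa(Q)\ge n^2/40$.*

### 5.2 Optimal Fine-Tuning Is Hard

One might hope to compete more closely with a weaker benchmark, namely the best memoryless policy. For nonreversible models this is computationally hard.

**Theorem 5.2.** *Fix $\kappa\in(0,1]$ and $\delta\in(0,1/2)$. Given an irreducible rational kernel $P$ on $n$ states, it is NP-hard to distinguish the following cases:*

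1. *some policy with $I(Q)\le\kappa$ has all hitting times at most $n^{1+\delta}$;*
2. *every policy, at any KL rate, has $n^{-2}\sum_{u,v}H_Q(u,v)\ge n^{2-\delta}$.*

Since $\delta$ is arbitrary and $d_\kappa\le n$, neither the optimal worst-case nor the optimal average hitting time can be approximated within $d_\kappa^{1-\delta}$ in polynomial time, unless $\mathrm P=\mathrm{NP}$.

## 6 Conclusion

For any finite irreducible Markov reasoner, a single fine-tuned model within a KL budget is $O(d_\kappa)$-competitive with a solver that knows the task. For reversible reasoners with $d_\kappa\ge32$, this is optimal up to a logarithm. The clusters and sparse edges of the metastable picture need not be assumed: effective dimension and commute time take their place.

**Future directions.** Our analysis is tabular and uses exact updates, so sample complexity and function approximation remain open. Theorem 3.2 concerns a random checkpoint, and we do not know whether the single policy of Theorem 3.1 can always be found efficiently. We also do not know which quantity determines the optimal competitive ratio of a nonreversible model.

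## References

- Adamczyk, Kamoski, Kulkarni (2026). Maximum entropy exploration without the rollouts. arXiv:2603.12325.
- Agmon (1982). *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*.
- Alaoui, Mahoney (2015). Fast randomized kernel ridge regression with statistical guarantees. NeurIPS.
- Aldous, Fill (2002). *Reversible Markov Chains and Random Walks on Graphs*.
- Avena, Gaudillière (2018). Two applications of random spanning forests. *J. Theoret. Probab.*
- Azar, Broder, Karlin, Linial, Phillips (1996). Biased random walks. *Combinatorica*.
- Azarmehr, Behnezhad, Ghafari (2026). Caterpillar of thoughts. arXiv:2603.22784.
- Björklund, Husfeldt, Khanna (2004). Approximating longest directed paths and cycles. ICALP.
- Borkar, Miclo (2016). On the fastest finite Markov processes. arXiv:1608.07958.
- Bukh, Dubroff (2026). Faster random walks via infrequent steering. arXiv:2605.18712.
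- Doyle, Steiner (2011). Commuting time geometry of ergodic Markov chains. arXiv:1107.2612.
- Fortune, Hopcroft, Wyllie (1980). The directed subgraph homeomorphism problem. *Theoret. Comput. Sci.*
- Franssen, Zocca, Heidergott (2024). A first-order gradient approach for the connectivity analysis of Markov chains. arXiv:2403.11744.
- Ghosh, Boyd, Saberi (2008). Minimizing effective resistance of a graph. *SIAM Review*.
- Hazan, Kakade, Singh, Van Soest (2019). Provably efficient maximum entropy exploration. ICML.
- Jiang et al. (2025). Episodic novelty through temporal distance. ICLR.
- Kiefer, Wolfowitz (1960). The equivalence of two extremum problems. *Canad. J. Math.*
- Kim, Wu, Lee, Suzuki (2025). Metastable dynamics of chain-of-thought reasoning: provable benefits of search, RL and distillation. arXiv preprint.
- Leinster, Meckes (2016). Maximizing diversity in biology and beyond. *Entropy*.
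- Mutný, Janik, Krause (2023). Active exploration via experiment design in Markov chains. AISTATS.
- Ran-Milo, Alexander, Mendel, Cohen (2026). Outcome-based RL provably leads transformers to reason, but only with the right data. arXiv:2601.15158.
- Savinov et al. (2019). Episodic curiosity through reachability. ICLR.
- Spielman, Srivastava (2011). Graph sparsification by effective resistances. *SIAM J. Comput.*
- Todorov (2006). Linearly-solvable Markov decision problems. NeurIPS.
- Tung, Ueltzen (2026). On efficient graph covers and steered random walks. arXiv:2607.25016.
- Wang, Dong, Lei (2026). When does chain-of-thought help: a Markovian perspective. arXiv:2603.00306.
- Wilson (1996). Generating random spanning trees more quickly than the cover time. STOC.

## Appendix A. Additional Related Works

**Markov models of reasoning.** The closest work is Kim et al. (2025), from which we take the model of CoT and the idea of rewarding hard steps intrinsically. Azarmehr et al. (2026) characterize optimal test-time search for a target when a fixed chain can be rewound. Wang et al. (2026) study when CoT helps in a Markov model. Ran-Milo et al. (2026) analyze outcome-based RL for transformers.

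**Exploration.** Our state bonus is a truncated form of maximum-entropy exploration (Hazan et al., 2019). Temporal distances have been used empirically as intrinsic rewards (Savinov et al., 2019; Jiang et al., 2025). The eigenvector description of KL-regularized control is due to Todorov (2006), and Adamczyk et al. (2026) use it for exploration. Optimal design (Kiefer and Wolfowitz, 1960) gives guarantees proportional to the ambient dimension, and Mutný et al. (2023) extend it to Markov chains.

**Faster random walks.** Azar et al. (1996) introduced walks with occasional control. Bukh and Dubroff (2026) and Tung and Ueltzen (2026) bound their cover times on undirected graphs, using strategies with memory. Minimizing commute times is convex for reversible chains (Ghosh et al., 2008). The nonreversible problem is studied by Borkar and Miclo (2016) and Franssen et al. (2024), where its connection with Hamiltonian cycles appears. We know of no earlier polynomial inapproximability result for it, and of no earlier instance-wise law for the KL-constrained problem.

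**Borrowed ideas.** Resistance as a measure of edge importance follows Spielman and Srivastava (2011), and the geometry of nonreversible commute times follows Doyle and Steiner (2011). Definition 2.2 is related to the effective dimension of ridge regression (Alaoui and Mahoney, 2015) and to maximum diversity (Leinster and Meckes, 2016). Our random landmarks resemble the random roots of Avena and Gaudillière (2018). Lemma C.4 is a decay estimate in the spirit of Agmon (1982). The chain of gadgets in Theorem 5.2 is modeled on Björklund et al. (2004).

## Appendix B. Preliminaries

### B.1 Capacities and Voltages

Fix a policy $Q$ with flow $f$, and write $C=C_Q$. For $x\notin B$, define

$$\operatorname{cap}(x,B)=f(x)\,\mathbb P^Q_x(\tau_B<\tau_x^+).$$

We use two standard facts about irreducible chains (Aldous and Fill, 2002, Chapter 2). First, $C(x,y)=1/\operatorname{cap}(x,\{y\})$. Second, an excursion from $x$ visits $z$ on average $f(z)/f(x)$ times.

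Let $(\mathcal L\psi)(x)=\sum_yf(x,y)(\psi(x)-\psi(y))$. Since $f$ has equal marginals, $\mathcal L\psi$ sums to zero and

$$\|\psi\|^2:=\langle\psi,\mathcal L\psi\rangle=\tfrac12\sum_{x,y}f(x,y)\big(\psi(x)-\psi(y)\big)^2.$$

The *voltage* $V_{uv}(z)=C(u,v)\,\mathbb P^Q_z(\tau_v<\tau_u)$ satisfies

$$\mathcal LV_{uv}=\delta_v-\delta_u,\qquad 0=V_{uv}(u)\le V_{uv}\le V_{uv}(v)=C(u,v)=\|V_{uv}\|^2. \tag{2}$$

For a function $\varphi$ on edges, $\varphi(\omega)$ denotes its sum along the path $\omega$. For a kernel, as before, the same notation denotes the product.

Let $A\subseteq S$ with $|A|\ge2$. A *trip* from $x\in A$ runs until it hits $A\setminus\{x\}$. The trajectory splits into consecutive trips. Counting last exits from $x$ shows that trips from $x$ occur at rate $\operatorname{cap}(x,A\setminus\{x\})$. The ergodic theorem therefore gives

$$\sum_{x\in A}\operatorname{cap}(x,A\setminus\{x\})\;\mathbb E^Q_x\,\varphi(\text{trip})=\langle f,\varphi\rangle. \tag{3}$$

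### B.2 Proof of Proposition 2.1

Write $\Delta=\Delta_\kappa(u,v)$. The strong Markov property gives $\sum_\omega\gamma^{|\omega|}P(\omega)=e^{-\Delta}$, where the sum is over round trips. Restricting it to $|\omega|\le L$ proves part 2. It also shows that

$$\mu_{uv}(\omega)=e^{\Delta}\gamma^{|\omega|}P(\omega) \tag{4}$$

is a probability law. Part 1 follows from the identity

$$\kappa\,\mathbb E_\mu|\omega|+\mathrm{KL}(\mu\|P)=\Delta+\mathrm{KL}(\mu\|\mu_{uv}).$$

If $\mu$ is the law of a round trip under $Q$, then (3) with $A=\{u,v\}$ shows that the left side equals $(\kappa+I(Q))C(u,v)$. This proves part 3. ∎

### B.3 Proofs of Proposition 2.3 and Corollary 3.3

*Part 1.* Taking $W=\mathrm{Id}$ gives the lower bound. The upper bound holds because the spectral radius of a nonnegative matrix is at least each diagonal entry.

*Part 2.* Let $W=\operatorname{diag}w$ with $\operatorname{spr}(GW)=1$. Take a nonzero $h\ge0$ with $GWh=h$. Since $G>0$ entrywise, we have $h>0$, and $w=1-\gamma Ph/h$. By Jensen's inequality and stationarity,

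$$\sum_{x,y}\pi(x)P(x,y)\frac{h(y)}{h(x)}\ge1.$$

Hence $\sum_x\pi(x)w(x)\le1-\gamma$, and so

$$\operatorname{tr}(GW)=\sum_xw(x)g_x\le(1-\gamma)\max_x\frac{g_x}{\pi(x)}. \tag{5}$$

To finish, note that $\pi(x)/(1-\gamma)=(\pi G)(x)=g_x\,\mathbb E_\pi^P\gamma^{\tau_x}$.

*Part 3.* Let $\bar P$ be the chain observed on the part containing $x$. Its stationary law satisfies $\bar\pi\le\pi/\alpha$. Put $\bar G=(\mathrm{Id}-\gamma\bar P)^{-1}$. Its $t$-th step occurs at real time at least $t$, so $g_x\le\bar G(x,x)$.

The function $\varphi=H_{\bar P}(\cdot,x)$ lies in $[0,\theta]$ and satisfies $(\mathrm{Id}-\bar P)\varphi=1-\delta_x/\bar\pi(x)$. Apply $\bar G$, evaluate at $x$, and use $\bar G(\mathrm{Id}-\bar P)=\mathrm{Id}-(1-\gamma)\bar G\bar P$. This gives

$$\frac{\bar G(x,x)}{\bar\pi(x)}=\frac1{1-\gamma}+(1-\gamma)(\bar G\bar P\varphi)(x)\le\frac1{1-\gamma}+\theta.$$

Now use (5) and $1-\gamma\le\kappa$. ∎

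For Corollary 3.3, part 3 gives $d_\kappa=O(K(1+\kappa M\log M))$. We have $Z\ge M^{-O(1)}$ inside clusters and $Z\ge\gamma\varepsilon$ along edges between them. Since $Z(x,z)\ge Z(x,y)Z(y,z)$, it follows that $\Delta_\kappa=O((1+\ell)\log(M/\varepsilon))$. Apply Theorem 3.1. ∎

## Appendix C. Two Estimates on Commute Times

Fix a policy $Q$ with flow $f$, and fix $T>0$. A **background chain** is a nonnegative matrix $\widetilde P$ of spectral radius below $1$, together with weights $\rho>0$, such that

$$\widetilde P\le Q,\qquad \rho(x)\widetilde P(x,y)\le Tf(x,y),\qquad \widetilde G(x,x)\le\rho(x), \tag{6}$$

where $\widetilde G=(\mathrm{Id}-\widetilde P)^{-1}$. We view $\widetilde P$ as a chain that is eventually killed, with law $\widetilde{\mathbb P}$. Its *defect* is the measure

$$j(x)=\rho(x)\Big(1-\sum_y\widetilde P(x,y)\Big).$$

**Lemma C.1.** *For $x\notin B$, we have $\widetilde{\mathbb P}_x(\tau_B<\infty)\le T\operatorname{cap}(x,B)$.*

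*Proof.* Decomposing at the last visit to $x$ before $\tau_B$ bounds the left side by $\widetilde G(x,x)\,\widetilde{\mathbb P}_x(\tau_B<\tau_x^+)$. Replace $\widetilde G(x,x)$ by $\rho(x)$. Then apply the second inequality of (6) to the first step of each path, and the first inequality to its remaining steps. ∎

### C.1 Hard Steps Are Few

Given a set $A\subseteq S$ of landmarks, call $x$ *anchored* if $x\in A$ or $\operatorname{cap}(x,A)\ge1/(2T)$. If $A$ is empty, no state is anchored.

**Lemma C.2.** *The sum of $f(x,y)C(x,y)$ over edges with both endpoints anchored and $C(x,y)\ge16T$ is at most $32|A|$.*

*Proof.* Assume $A\neq\varnothing$. Let $\mathcal H$ be the space of functions modulo constants, with norm $\|\cdot\|$. Its dual consists of the vectors that sum to zero, with dual norm $\|\cdot\|_*$. For such a vector $\xi$, define two functions:

- $\psi_\xi$ solves $\mathcal L\psi_\xi=\xi$;
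- $\psi^A_\xi$ vanishes on $A$ and solves $\mathcal L\psi_\xi^A=\xi$ off $A$.

Each satisfies $\|\psi\|^2=\langle\xi,\psi\rangle$, so each has norm at most $\|\xi\|_*$. The linear map $D\xi=\psi_\xi-\psi^A_\xi$ therefore has norm at most $2$. Its values are harmonic off $A$, so its rank is at most $|A|$.

Put $\xi_{xy}=\delta_y-\delta_x$, and let $(e_i)$ be an orthonormal basis of the range of $D$. Then

$$\sum_{x,y}f(x,y)\|D\xi_{xy}\|^2=\sum_i\sum_{x,y}f(x,y)\langle\xi_{xy},D^*e_i\rangle^2=2\sum_i\|D^*e_i\|^2\le8|A|. \tag{7}$$

Let $\Gamma$ be the inverse of $\mathcal L$ restricted to $S\setminus A$, extended by zero. The entry $\Gamma(x,y)$ is the expected number of visits to $y$ from $x$ before $\tau_A$, divided by $f(y)$. So $\Gamma\ge0$, and $\Gamma(x,x)=1/\operatorname{cap}(x,A)$ for $x\notin A$. For anchored $x,y$, this gives

$$\|\psi^A_{\xi_{xy}}\|^2=\langle\xi_{xy},\Gamma\xi_{xy}\rangle\le\Gamma(x,x)+\Gamma(y,y)\le4T.$$

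By (2), $\|\psi_{\xi_{xy}}\|^2=C(x,y)$. If this is at least $16T$, the triangle inequality gives $\|D\xi_{xy}\|^2\ge C(x,y)/4$. Substitute into (7). ∎

**Lemma C.3.** *If $Q$ has a background chain with defect $j$, then*

$$\sum_{(x,y):\,C(x,y)\ge16T}f(x,y)C(x,y)\le512\,j(S).$$

*Proof.* Start the background chain at $x$, and let $\mathcal R$ be the set of states it visits. We first show that

$$\widetilde{\mathbb P}_x\big(j(\mathcal R)\le t\big)\le t\qquad(t\ge0). \tag{8}$$

Let $F_z$ be the event that $z$ is visited and that the states visited up to and including time $\tau_z$ have $j$-mass at most $t$. On every trajectory, $\sum_zj(z)1_{F_z}\le t$. Started at $z$, the chain is killed at $z$ with probability $\widetilde G(z,z)j(z)/\rho(z)\le j(z)$. If $j(\mathcal R)\le t$ and the chain is killed at $z$, then $F_z$ occurs. The strong Markov property bounds the left side of (8) by $\sum_z\widetilde{\mathbb P}_x(F_z)j(z)\le t$.

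Now put each $z$ in $A$ independently with probability $1-e^{-8j(z)}$. Then $\mathbb E|A|\le8j(S)$. By (8),

$$\mathbb E_A\,\widetilde{\mathbb P}_x(\tau_A=\infty)=\widetilde{\mathbb E}_xe^{-8j(\mathcal R)}\le\int_0^\infty8e^{-8t}\,t\,dt=\frac18.$$

By Markov's inequality, $\widetilde{\mathbb P}_x(\tau_A<\infty)\ge1/2$ with probability at least $3/4$ over $A$. In that case $x$ is anchored, by Lemma C.1. So any given edge has both endpoints anchored with probability at least $1/2$. Taking expectations in Lemma C.2 gives the bound $2\cdot32\cdot8\,j(S)$. ∎

### C.2 Easy Steps Cannot Hide a Long Commute

**Lemma C.4.** *Suppose $Q$ has a background chain, and let $u\ne v$. There is a function $N\ge0$ on round trips such that $\sum_\omega\widetilde P(\omega)e^{N(\omega)}\le2$ and, for every round trip $\omega$,*

$$\frac{C(u,v)}T\le6+22N(\omega)+\sum_{(x,y)\text{ step of }\omega}\Big(\frac{C(x,y)}T-16\Big)_+ .$$

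*Proof.* Let $V=V_{uv}$. We claim that, for $t>0$,

$$V\ge V(x)+t\text{ on }B\quad\Longrightarrow\quad\operatorname{cap}(x,B)\le1/t. \tag{9}$$

By (2), $(\mathrm{Id}-Q)V\le\delta_v/f(v)$. For $z\in B$, optional stopping gives

$$t\le V(z)-V(x)\le\frac{\mathbb E^Q_z\,\#\{s<\tau_x:X_s=v\}}{f(v)}.$$

So an excursion from $x$ visits $v$ at least $\mathbb P^Q_x(\tau_B<\tau_x^+)\,t f(v)$ times on average. That average equals $f(v)/f(x)$, which proves (9).

There are two consequences. Taking $B=\{y\}$ gives $V(y)-V(x)\le C(x,y)$. Also, by Lemma C.1, from any state the background chain raises $V$ by $6T$ or more with probability at most $1/6$.

Follow a round trip $\omega$ up to its first visit to $v$. Put $\sigma_0=0$. Let $\sigma_{i+1}$ be the first later time on this leg at which $V\ge V(\omega_{\sigma_i})+6T$. Let $N(\omega)$ be the largest index for which $\sigma_i$ exists. By the strong Markov property, round trips with $N\ge k$ have total $\widetilde P$-mass at most $6^{-k}$. Hence

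$$\sum_\omega\widetilde P(\omega)e^{N(\omega)}\le\sum_{k\ge0}(e/6)^k\le2.$$

Between $\sigma_i$ and $\sigma_{i+1}$, the voltage rises by at most $6T+C(x,y)$, where $(x,y)$ is the step ending at $\sigma_{i+1}$. This is at most $22T+(C(x,y)-16T)_+$. After $\sigma_N$ it rises by less than $6T$. The total rise is $C(u,v)$, which proves the inequality. ∎

## Appendix D. Proofs for Fine-Tuning

### D.1 Analysis of One RL Step

The objective in (1) is continuous and $(\kappa/8)$-strongly concave on a compact convex set. By standard convex duality, its maximizer $f$ is unique and continuous in $r$. Moreover, $\Psi$ is convex and nondecreasing, and

$$\Psi(r')\le\Psi(r)+\langle f,r'-r\rangle+\frac4\kappa\|r'-r\|_2^2. \tag{10}$$

Every $f(x)$ is positive. Otherwise, mixing in a fraction $t$ of $f_P$ would lower $U_x$ by order $t\log(1/t)$, while costing $O(t)$ in the other terms by convexity. Define

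$$s(x)=\log_+\frac{g_x}{Tf(x)},\qquad b(x,y)=r(x,y)+s(x)+\frac\kappa8\big(1-f(x,y)\big).$$

By first-order optimality, $f$ also maximizes $\langle\cdot,b\rangle-I(\cdot)$ over flows.

Let $e^\lambda$ and $h>0$ be the Perron eigenvalue and right eigenvector of the matrix $P(x,y)e^{b(x,y)}$. Since $b\ge0$, we have $\lambda\ge0$. Put

$$Q(x,y)=P(x,y)\,e^{b(x,y)-\lambda}\,\frac{h(y)}{h(x)}. \tag{11}$$

For every flow $f'$,

$$\langle f',b\rangle-I(f')=\lambda-\sum_{x,y}f'(x,y)\log\frac{f'(x,y)}{f'(x)Q(x,y)}.$$

The last sum is nonnegative and vanishes only for $f'=f_Q$. So $f=f_Q$, the policy $Q[r]$ is given by (11), and

$$\langle f,b\rangle=\lambda+I(Q). \tag{12}$$

**Lemma D.1.** *Let $r\ge0$ satisfy $\Psi(r)\le\kappa/2$. Put $Q=Q[r]$, $f=f_Q$ and $X=\langle f,r\rangle$. Then:*

1. *$\Psi(r)\le X$ and $I(Q)\le X+\kappa/4$.*
2. *$c\langle f,a_Q\rangle\le X/5+\kappa/4$.*
3. *For $u\ne v$, with $\Delta=\Delta_\kappa(u,v)$ and $\mu=\mu_{uv}$ as in (4),*

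$$\mathbb E_\mu r(\omega)\le\Delta,\qquad \min\Big\{\frac{C_Q(u,v)}T,\,a_{\max}\Big\}\le22+22\Delta+\mathbb E_\mu a_Q(\omega).$$

*Proof.* **The coverage deficit is small.** Define

$$m=\sum_x\Big(\frac{g_x}T-f(x)\Big)_+=\frac1T\sum_xg_x\big(1-e^{-s(x)}\big).$$

Put $\bar\lambda=\max\{\lambda,\kappa\}$ and $\vartheta=\kappa/\bar\lambda\le1$. Since $b\ge s$, we have $Ph\le e^{\bar\lambda-s}h$. Jensen's inequality gives

$$\gamma Ph^\vartheta\le\gamma(Ph)^\vartheta\le e^{-\vartheta s}h^\vartheta.$$

With $W=\operatorname{diag}(1-e^{-\vartheta s})$, this says $Wh^\vartheta\le(\mathrm{Id}-\gamma P)h^\vartheta$. Hence $GWh^\vartheta\le h^\vartheta$, so $\operatorname{spr}(GW)\le1$. By Definition 2.2, $\operatorname{tr}(GW)\le d_\kappa$. Since $1-e^{-\vartheta s}\ge\vartheta(1-e^{-s})$, we conclude that

$$m\le\frac{d_\kappa}{\vartheta T}\le\frac{\bar\lambda}8.$$

**Part 1.** Direct integration gives $\sum_xU_x(f(x))=m-\langle f,s\rangle$, and this is nonnegative. By (12),

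$$\Psi(r)=\lambda-m-\frac\kappa8+\frac\kappa{16}\|f\|_2^2\ge\lambda-\frac{\bar\lambda}8-\frac\kappa8.$$

If $\lambda>\kappa$, the right side exceeds $3\kappa/4$, contrary to the hypothesis. So $\lambda\le\kappa$, and $\langle f,s\rangle\le m\le\kappa/8$. Now (12) gives $I(Q)\le X+\kappa/4$. Also $\Psi(r)\le X$, because all penalties in (1) are nonnegative.

**Part 2.** Put

$$\widetilde P(x,y)=\gamma P(x,y)\frac{h(y)}{h(x)},\qquad\rho(x)=Tf(x)e^{s(x)}=\max\{Tf(x),g_x\}.$$

The matrix $\widetilde P$ is diagonally similar to $\gamma P$. So its spectral radius is $\gamma$, and $\widetilde G(x,x)=g_x\le\rho(x)$. By (11) and $\lambda\le\kappa$, we have $\widetilde P\le Q$ and

$$\rho(x)\widetilde P(x,y)=Tf(x,y)\exp\Big(-r(x,y)-\frac\kappa8\big(1-f(x,y)\big)-(\kappa-\lambda)\Big).$$

Thus (6) holds. Since $\sum_x\rho(x)=T(1+m)$ and $1-e^{-z}\le z$,

$$j(S)\le T\big(m+X+\kappa/8+\kappa\big)\le T\big(X+5\kappa/4\big).$$

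Lemma C.3 gives $\langle f,a_Q\rangle\le512\,j(S)/T$. Part 2 follows because $512c=1/5$.

**Part 3.** The factors $h$ cancel along a round trip. Hence $\mu(\omega)=e^\Delta\widetilde P(\omega)$ and $\widetilde P(\omega)e^{r(\omega)}\le Q(\omega)$. Let $N$ be as in Lemma C.4. Jensen's inequality gives

$$\mathbb E_\mu r(\omega)\le\log\mathbb E_\mu e^{r(\omega)}\le\Delta,\qquad \mathbb E_\mu N\le\log\mathbb E_\mu e^N\le\Delta+\log2.$$

For every round trip,

$$\min\{C_Q(u,v)/T,\,a_{\max}\}\le6+22N(\omega)+a_Q(\omega).$$

Indeed, if some step of $\omega$ has score $a_{\max}$ this is immediate, and otherwise it is Lemma C.4. Take expectations under $\mu$ and use $6+22\log2\le22$. ∎

### D.2 Analysis of the Iteration

Define

$$\mathcal K=\{r\in[0,ca_{\max}]^E:\Psi(r)\le\kappa/2\},\qquad \Phi(r)=(1-\eta)r+\eta c\,a_{Q[r]}.$$

The set $\mathcal K$ is compact and convex, and it contains $0$. The map $\Phi$ is continuous.

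Let $r\in\mathcal K$. By the choice of $\eta$,

$$\frac4\kappa\|\Phi(r)-r\|_2^2\le\frac4\kappa\,\eta^2n^2c^2a_{\max}^2\le\frac{\eta\kappa}{20}.$$

So (10) and Lemma D.1(2) give

$$\Psi(\Phi(r))\le\Psi(r)+\eta\Big(\frac{3\kappa}{10}-\frac45X\Big). \tag{13}$$

Since $X\ge\Psi(r)$, the right side is at most $(1-4\eta/5)\Psi(r)+3\eta\kappa/10\le\kappa/2$. Hence $\Phi$ maps $\mathcal K$ into itself.

Following shortest paths from $u$ to $v$ and back also shows that

$$1+\Delta_\kappa(u,v)\le2n\log(e/p_{\min})=\frac{a_{\max}}{28000\,n^2}. \tag{14}$$

**Proof of Theorem 3.1.** Take $T=8d_\kappa/\kappa$. By Brouwer's theorem, $\Phi$ has a fixed point $r\in\mathcal K$. For $Q=Q[r]$, this means $r=c\,a_Q$.

Lemma D.1(2) gives $X\le5\kappa/16$, so $I(Q)\le\kappa$ by Lemma D.1(1). Lemma D.1(3) gives

$$\min\{C_Q(u,v)/T,\,a_{\max}\}\le22+22\Delta+\Delta/c\le2600(1+\Delta).$$

By (14) the right side is less than $a_{\max}$. Therefore $C_Q(u,v)\le2600\,T(1+\Delta)$. ∎

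**Proof of Theorem 3.2.** All iterates $r_t$ lie in $\mathcal K$. Let $X_t=\langle f_{Q_t},r_t\rangle$. Sum (13) over $t$ and use $\Psi(r_R)\ge\Psi(0)$ to obtain

$$\frac1R\sum_{t<R}X_t\le\frac{3\kappa}8.$$

So $X_t\le3\kappa/4$ for at least half of the rounds. In those rounds $I(Q_t)\le\kappa$.

Since $(1-1/R)^{R-1}\ge1/e$, we have the entrywise inequality

$$r_R\ge\frac{c}{eR}\sum_{t<R}a_{Q_t}.$$

The law $\mu_{uv}$ does not depend on $t$. Average the second inequality of Lemma D.1(3) over $t$, and apply the first to $r_R$. This gives

$$\frac1R\sum_{t<R}\min\Big\{\frac{C_{Q_t}(u,v)}T,\,a_{\max}\Big\}\le22+22\Delta+\frac{e\Delta}c\le7000(1+\Delta). \tag{15}$$

By (14) and Markov's inequality, a given pair has $C_{Q_t}(u,v)>a_{\max}T$ in at most a fraction $1/(4n^2)$ of the rounds. A union bound over pairs shows that at least a quarter of the checkpoints pass both tests. For these checkpoints the minimum in (15) equals $C_{Q_t}(u,v)/T$. Averaging over them alone increases the bound by at most a factor $4$. ∎

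## Appendix E. Proofs for Lower Bounds

### E.1 Proof of Theorem 4.1

Write $d=d_\kappa$. Put

$$k(x,y)=\sqrt{Z(x,y)Z(y,x)},\qquad \zeta(x)=\sqrt{\pi(x)/g_x}.$$

Reversibility gives $\pi(x)G(x,y)=\pi(y)G(y,x)$, and hence

$$Z(x,y)=k(x,y)\,\zeta(y)/\zeta(x).$$

**A large separated set.** Choose a probability vector $\nu$ with $\operatorname{spr}(Z\operatorname{diag}\nu)=1/d$. The symmetric matrix $\sqrt{\nu(x)}\,k(x,y)\sqrt{\nu(y)}$ has the same spectral radius. Testing it on $\sqrt\nu$ gives $\sum_{x,y}\nu(x)\nu(y)k(x,y)\le1/d$.

Draw $q=\lfloor d/8\rfloor$ independent points $x_i$ from $\nu$. The expectation of $\sum_{i\ne i'}k(x_i,x_{i'})$ is at most $q/8$. So in some sample, at least half of the indices satisfy $\sum_{i'\ne i}k(x_i,x_{i'})\le1/4$. The corresponding points are distinct, because $k(x,x)=1$. They form a set $A$ with $\max\{2,d/32\}\le|A|\le d$ and

$$\theta_x:=-\log\sum_{y\in A\setminus\{x\}}k(x,y)\ge1\qquad(x\in A).$$

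**Trips are expensive.** Let $I(Q)\le\kappa$. On the support of $Q$, put

$$\varphi(x,y)=\kappa+\log\frac{Q(x,y)}{P(x,y)}+\log\frac{\zeta(y)}{\zeta(x)}.$$

Then $\langle f_Q,\varphi\rangle=\kappa+I(Q)\le2\kappa$. For a trip $\omega$ from $x\in A$, let $y(\omega)$ be its endpoint. Trips ending at $y$ satisfy $\sum_\omega\gamma^{|\omega|}P(\omega)\le Z(x,y)$. Jensen's inequality therefore gives

$$\mathbb E^Q_x\varphi(\omega)\ge-\log\sum_\omega\gamma^{|\omega|}P(\omega)\frac{\zeta(x)}{\zeta(y(\omega))}\ge\theta_x.$$

By (3),

$$\sum_{x\in A}\theta_x\operatorname{cap}(x,A\setminus\{x\})\le2\kappa. \tag{16}$$

**A competitive policy makes many trips.** Each $x\in A$ has some $y\in A\setminus\{x\}$ with $k(x,y)\ge e^{-\theta_x}/d$. For this pair,

$$1+\Delta_\kappa(x,y)\le1+2\theta_x+2\log d\le3\theta_x\log d.$$

Hence

$$\operatorname{cap}(x,A\setminus\{x\})\ge\frac1{C_Q(x,y)}\ge\frac{\kappa}{3\theta_x\,\mathrm{CR}_\kappa(Q)\log d}.$$

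Substituting into (16) gives $\mathrm{CR}_\kappa(Q)\ge|A|/(6\log d)\ge d/(192\log d)$. ∎

### E.2 Proof of Proposition 5.1

Put $q=n/4$, $t=\log(n/\kappa)$ and $\varepsilon=e^{-2t}$. Take two copies of $\mathbb Z_{2q}$. In each copy there are two classes of edges $x\to x+i$:

- *common* edges, for $1\le i\le q$, each of probability $(1-q\varepsilon)/q$;
- *rare* edges, for $q<i\le2q$, each of probability $\varepsilon$.

Replace the rare loops at the two origins $0,0'$ by rare edges $0\to0'$ and $0'\to0$.

Each class has in-degree and out-degree $q$ at every state, so $\pi$ is uniform. Three common steps reach any given state of the current copy with probability $\Omega(1/n)$. Proposition 2.3(3), with $\alpha=1/2$ and $\theta=O(n)$, gives $d_\kappa=O(1)$.

Averaging a flow within each class produces a flow with uniform marginals. By Jensen's inequality, this does not decrease the $\phi$ and $\psi$ terms. By the log-sum inequality, it does not increase $I$. So equality holds in all three at a maximizer. If $\phi$ is strictly concave, the maximizer is then constant on each class. If $\psi$ is strictly concave, its marginals are uniform, and equality in the log-sum inequality gives the same conclusion.

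Let $m$ be the total flow on rare edges. Then $I(Q)$ is the binary relative entropy of $m$ with respect to $q\varepsilon$. The variational formula for relative entropy gives

$$\kappa\ge I(Q)\ge tm-\log(1+q\varepsilon e^t)\ge tm-\kappa.$$

Thus $m\le2\kappa/t$. The only edge from the first copy to the second is $(0,0')$, so

$$C_Q(0,0')=\frac1{f_Q(0,0')}=\frac{n^2}{4m}\ge\frac{n^2t}{8\kappa}.$$

Finally, $1+\Delta_\kappa(0,0')\le1+2\kappa+4t\le5t$. ∎

### E.3 Proof of Theorem 5.2

We use two published results.

**Disjoint paths** (Björklund et al., 2004, refining Fortune et al., 1980). Let $D$ be a digraph with distinct terminals $s_1,t_1,s_2,t_2$. It is NP-hard to distinguish the following cases. In the *yes* case, the vertices are partitioned by an $s_1$–$t_1$ path and an $s_2$–$t_2$ path. In the *no* case, there are no vertex-disjoint $s_1$–$t_1$ and $s_2$–$t_2$ paths.

**Random forests** (Wilson, 1996). Consider a finite chain that is absorbed almost surely. Choose a spanning forest directed toward the absorbing states, with probability proportional to the product of its transition probabilities. Then the root of the tree containing $z$ has the law of the absorption point of the chain started at $z$.

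**Construction.** Let $D$ have $N$ vertices, where we may assume $N$ is large. Take $k=N^{\lceil2/\delta\rceil}$ copies $D^1,\dots,D^k$, so that $n=kN$. For $1\le i<k$, add the links

$$t_1^i\to s_1^{i+1},\qquad t_2^{i+1}\to s_2^i.$$

Add also $t_2^1\to s_1^1$ and $t_1^k\to s_2^k$. In the yes case this graph is Hamiltonian. We may therefore assume it is strongly connected, since otherwise the answer is no. Let $P$ give probability $n^{-2}$ to each non-loop edge and place the remaining mass on loops.

**Yes case.** Advance along the Hamiltonian cycle with probability $p=\kappa/(4\log n)$, and otherwise stay put. For large $n$, the KL rate is at most $2p\log n+2/n\le\kappa$. All hitting times are at most $n/p\le n^{1+\delta}$.

**No case.** Let $Q$ be any policy. The two links between $D^i$ and $D^{i+1}$ carry the same flow $f_i>0$, and $\sum_if_i\le1/2$. Fix $u\in D^a$ and $v\in D^b$ with $a<b$. Put

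$$V=V_{uv},\qquad A_i=V(s_1^{i+1}),\qquad B_i=V(s_2^i).$$

Summing $\mathcal LV=\delta_v-\delta_u$ over the copies after $D^i$ gives

$$A_i-B_i=1/f_i\qquad(a\le i<b).$$

Fix $i$ with $a<i<b$. Let $\alpha$ be the probability that the chain started at $s_1^i$ first leaves $D^i$ through the forward link. Let $\alpha'$ be the probability that, started at $s_2^i$, it first leaves through the backward link.

In the random forest on $D^i$ rooted at the two exits, these are the probabilities of two events. If both events occurred, the forest would contain vertex-disjoint $s_1$–$t_1$ and $s_2$–$t_2$ paths. So $\alpha+\alpha'\le1$.

Since $V$ is harmonic on $D^i$,

$$A_{i-1}-B_{i-1}=\alpha\,(A_i-B_{i-1}),\qquad A_i-B_i=\alpha'\,(A_i-B_{i-1}).$$

The left sides are positive, so $A_i-B_{i-1}>0$. Adding the equations and using $\alpha+\alpha'\le1$ gives $A_i-A_{i-1}\ge1/f_i$. By (2) and the Cauchy–Schwarz inequality,

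$$C_Q(u,v)\ge A_{b-1}-B_a\ge\sum_{i=a}^{b-1}\frac1{f_i}\ge2(b-a)^2.$$

Averaging over independent uniform $u$ and $v$ gives

$$\frac1{n^2}\sum_{u,v}H_Q(u,v)\ge\frac{k^2-1}6\ge n^{2-\delta}$$

for large $N$. ∎
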